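# A variance comparison of near and distant neighbors in imputation

Claude

*Autonomous unpublished manuscript*

**Abstract** A population mean is to be estimated from responses that are missing at random given a $d$-dimensional covariate. Each missing value is replaced by an average of observed responses, with nonnegative weights that depend only on neighbor rank. This paper asks which ranks should be used. The regression function is assumed smooth, and the covariate density and propensity score are positive and Lipschitz on a compact convex support. Estimators are centered for bias when $d\ge4$. For $d\ge2$, the single nearest neighbor has a strictly larger asymptotic variance than every other fixed choice of ranks and weights. Weights that decrease with rank are worse than equal weights on the same neighbors. The variance formula stated by Ning and Cheng for the $K$ nearest neighbors is too small for those neighbors, but for $d\ge2$ it is attained by $K$ neighbors whose ranks grow slowly with the sample size. For one donor of rank $j$, the excess over that formula is of exact order $(\log j)/j$ in the plane and $1/j$ in higher dimensions, with explicit constants. The main tool expresses covariances of Poisson Brillouin zone volumes as two-sample rank probabilities.

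**Keywords** Brillouin zone · Donor · Matching · Missing at random · Nearest neighbor imputation · Shared neighbors

## 1 Introduction

Nearest neighbor (NN) imputation fills each gap in a data file from a few similar respondents, called donors. Similarity controls the bias. The variance depends on how evenly the donors are used, and there is no reason for the nearest respondents to be best in this respect.

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be a random sample with $X_i\in\mathbb R^d$, where $Y_i$ is seen only if $\delta_i=1$. The target is $\mu=EY$, and responses are missing at random:
$$P(\delta=1\mid X,Y)=p(X). \tag{1.1}$$
Write $m(x)=E(Y\mid x)$ and $\sigma^2(x)=\mathrm{Var}(Y\mid x)$. Let $i(j)$ index the $j$th nearest respondent to $X_i$ in Euclidean distance. For weights $w_j\ge0$ with $\sum_{j=1}^Jw_j=1$, define
$$\mu_w=\frac1n\sum_{i=1}^n\Big\{\delta_iY_i+(1-\delta_i)\sum_{j=1}^Jw_jY_{i(j)}\Big\}. \tag{1.2}$$
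Terms that refer to a nonexistent neighbor are set to zero. The $K$-NN estimator has $w_1=\cdots=w_K=1/K$.

Kernel regression imputation has asymptotic variance $v_{KR}=\mathrm{Var}(Y)+E[\sigma^2(X)\{1-p(X)\}/p(X)]$ (Cheng 1994). Put
$$a=E[\sigma^2(X)\{1-p(X)\}],\qquad b=E\Big[\frac{\sigma^2(X)\{1-p(X)\}^2}{p(X)}\Big].$$
Theorem 1 of Ning and Cheng (2012) gives the asymptotic variance of the $K$-NN estimator as
$$v_{KR}+a/K. \tag{1.3}$$
Those authors also tried bell-shaped weights on the $K$ neighbors, and reported no appreciable gain.

The theory of matching shows that (1.3) omits a term, which comes from the unequal sizes of the regions served by different donors. For $d=1$ the term is $b/(2K)$ (Abadie and Imbens 2006), and Chen and Han (2024) computed it for every $d$. The bias is of order at most $(K/n)^{2/d}$ (Viel et al. 2025), and the variance $v_{KR}$ is recovered if $K$ diverges (Lin et al. 2023). These results all concern equal weights on the nearest $K$ respondents.

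Two questions are left open by the comparison. Is there a choice of $K$ neighbors for which (1.3) is correct? And why do bell-shaped weights, which help in classification (Samworth 2012), not help here? Section 2 derives the variance of (1.2) for arbitrary rank weights. Section 3 shows that for $d\ge2$ the nearest neighbor has the largest variance, and that tilting the weights toward it always increases the variance. Section 4 shows that for $d\ge2$ formula (1.3) is the variance for $K$ distant neighbors, and explains in what sense it is optimal. Thus, for every fixed $K$ and $d\ge2$, the asymptotic variance of $K$-NN imputation can be lowered without using more donors. Proofs are in the Appendix.

## 2 Rank-weighted neighbor imputation

The following conditions are assumed throughout.

* **(C1)** $X$ has density $f$ on a compact convex set $S$ with nonempty interior. Both $f$ and $p$ are Lipschitz and bounded away from zero on $S$.
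* **(C2)** On $S$, $m$ has a Lipschitz gradient, $\sigma^2$ is continuous and $E(Y^4\mid x)$ is bounded. Also $a>0$, and hence $b>0$.

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$, and let $B(z,t)$ denote an open ball. Define
$$V_j=\text{volume of }\{z:\ B(z,|z|)\text{ contains exactly }j-1\text{ points of }\Pi\}.$$
This set consists of the locations for which a point added at the origin is the $j$th nearest neighbor. It is called the $j$th Brillouin zone, and the first zone is the Voronoi cell. Write
$$c_{jk}=\mathrm{Cov}(V_j,V_k),\qquad Q(w)=\sum_{j,k}w_jw_kc_{jk}.$$

The numbers $1+c_{jk}$ are the limiting shared neighbor values studied by Schilling (1986); see also Henze (1987). For the Voronoi cell, $c_{11}\approx0.280$ when $d=2$ and $c_{11}\approx0.179$ when $d=3$ (Gilbert 1962; see also Devroye et al. 2017). In a lattice all zones have the same volume, and Edelsbrunner et al. (2022) examined numerically how a perturbation changes this. The inequalities and large-rank asymptotics for $c_{jk}$ proved below appear to be new.

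It is convenient to view the zones along rays. For a unit vector $u$, let $B_u(s)$ be the ball of volume $s$ whose center is on the ray through $u$ and whose boundary contains the origin. These balls increase with $s$. The times $\Gamma_1(u)<\Gamma_2(u)<\cdots$ at which points of $\Pi$ enter them form a unit Poisson process, so the spacings $W_j(u)=\Gamma_j(u)-\Gamma_{j-1}(u)$, with $\Gamma_0=0$, are independent standard exponentials. Polar coordinates give
$$V_j=\int W_j(u)\,du, \tag{2.1}$$
where $du$ is the uniform probability on directions. Hence $EV_j=1$, and each moment of $V_j$ is bounded uniformly in $j$.

**Theorem 1** *Assume (C1) and (C2). Let $w$ and $J$ depend on $n$, with $J^{d+1}/n\to0$, and with $J$ bounded if $d=1$. There are constants $\beta_n=O\{(J/n)^{2/d}\}$ such that*
$$\sqrt{n/v(w)}\,(\mu_w-\mu-\beta_n)\to N(0,1)$$
*in distribution, where*
$$v(w)=v_{KR}+a\sum_jw_j^2+b\,Q(w). \tag{2.2}$$
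*If $d\le3$, then $\beta_n$ may be omitted.*

For fixed equal weights on the $K$ nearest neighbors, this is essentially the missing-data form of the matching results cited above. The extension needed here is uniformity in the ranks.

When $d=1$, the two directions in (2.1) are independent, so $c_{jj}=1/2$ and $c_{jk}=0$ for $j\ne k$. Then
$$v(w)=v_{KR}+(a+b/2)\sum_jw_j^2. \tag{2.3}$$
On the line, therefore, the ranks do not affect the variance, and equal weights are best.

## 3 Comparison of ranks and weights

Let $d\ge2$, and put $I_d=\int_0^\pi\sin^dy\,dy$. For directions $u_1,u_2$ at angle $\theta$, let $c_{jk}(\theta)=\mathrm{Cov}\{W_j(u_1),W_k(u_2)\}$. By (2.1),
$$c_{jk}=\frac1{I_{d-2}}\int_0^\pi c_{jk}(\theta)\sin^{d-2}\theta\,d\theta. \tag{3.1}$$

Fix $0<\theta<\pi$, and let $L(s_1,s_2)$ be the volume of $B_{u_1}(s_1)\cup B_{u_2}(s_2)$. The curve $L=1$ runs from $(1,0)$ to $(0,1)$. Parametrize it by $t=(1+s_2-s_1)/2\in[0,1]$, and set
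$$F(t)=s_2,\qquad G(t)=1-s_1.$$

**Lemma 1** *The functions $F$ and $G$ are distribution functions with densities $1-\eta$ and $1+\eta$, where $\eta$ is strictly increasing, $|\eta|<1$ and $\eta(1-t)=-\eta(t)$. Pool $j$ observations from $F$ and $k$ observations from $G$, all independent, and let $e_i$ be the probability that the $i$th smallest comes from $F$. Then*
$$c_{jk}(\theta)=e_k-e_{k+1}. \tag{3.2}$$

The lemma turns a geometric covariance into a two-sample problem with monotone likelihood ratio. In particular, $c_{11}(\theta)$ is the mean of a normalized Wilcoxon statistic, and this leads to the first part of the next theorem.

**Theorem 2** *Let $d\ge2$, and assume (C1) and (C2).*

(i) *For all $(j,k)\ne(1,1)$, $0<c_{jk}<c_{11}$. Consequently $v(w)$ is uniquely maximized by the single nearest neighbor, $w=(1,0,0,\ldots)$.*

(ii) *Let $K\ge2$, and let $\bar w$ put equal weights on ranks $1,\ldots,K$. If $w\ne\bar w$ is supported on these ranks and $w_1\ge\cdots\ge w_K$, then $v(w)>v(\bar w)$. Moving a sufficiently small positive weight from rank $1$ to rank $K$ in $\bar w$ gives a variance strictly below $v(\bar w)$.*

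By (i), always imputing from the second nearest respondent gives a smaller asymptotic variance than imputing from the nearest. Part (ii) accounts for the experience of Ning and Cheng with bell-shaped weights, as far as the variance is concerned: an improvement is available, but in the opposite direction.

## 4 Distant neighbor imputation

The next result gives the exact rate at which the zones approach equal volume.

**Theorem 3** *As $j\to\infty$,*
$$c_{jj}\sim\frac{\log j}{\pi^2j}\quad(d=2),\qquad c_{jj}\sim\frac{\gamma_d}{j}\quad(d\ge3), \tag{4.1}$$
*where, with $\mathrm B$ the beta function,*
$$\gamma_d=\frac{2^{d-3}\,\mathrm B(d,\,d/2-1)}{d\,I_d\,I_{d-2}}.$$
*In particular, $\gamma_3=2/15$.*

Suppose that $w$ puts equal weights on ranks $j+1,\ldots,j+K$. Positivity of the covariances and the Cauchy–Schwarz inequality give
$$K^{-1}\min_ic_{ii}\le Q(w)\le\max_ic_{ii},$$
with $i$ ranging over these ranks. For fixed $K$, $Q(w)$ therefore has the order given in (4.1). Theorem 1 now yields the following.

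**Corollary 1** *Let $d\ge2$, assume (C1) and (C2), and fix $K$. Impute with equal weights on ranks $j+1,\ldots,j+K$, where $j\to\infty$ and $j^{d+1}/n\to0$. Then*
$$\sqrt n(\mu_w-\mu-\beta_n)\to N(0,\,v_{KR}+a/K)$$
*in distribution, and $\beta_n$ may be omitted if $d=2$ or $3$. This variance is strictly smaller than $v(w)$ for every fixed $w$ with at most $K$ nonzero entries.*

The value (1.3) is optimal in a class much larger than (1.2). A *separate $K$-donor rule* gives a nonrespondent at $z$ the value $\sum_i\ell_i(z)Y_i$. The sum is over respondents, and the weights are nonnegative, sum to one and have at most $K$ nonzero entries. They may depend on $z$, the response indicators, the respondents' covariates and a randomization drawn independently for each nonrespondent. They may not depend on the responses or on the covariates of other nonrespondents. The rule is *local* if $\sum_i\ell_i(Z)|X_i-Z|\to0$ in probability, where $Z$ is the covariate of a nonrespondent.

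**Theorem 4** *Assume (C1) and (C2). Let $\hat\mu$ be the imputed mean from a local separate $K$-donor rule, and let $\mathcal D$ comprise the covariates, indicators and randomization. Then*
$$\mathrm{Var}\{m(X)\}+\liminf_{n\to\infty}\,nE\{\mathrm{Var}(\hat\mu\mid\mathcal D)\}\ \ge\ v_{KR}+a/K. \tag{4.2}$$

The term $\mathrm{Var}\{m(X)\}$ is present even with complete data, and the second term measures the contribution of response noise. For fixed $w$, the proof of Theorem 1 shows that the left side equals $v(w)$. It also shows that the estimators in Corollary 1 attain the bound.

Table 1 gives the size of the gain in a simple case. Its entries are computed from (2.2) and Corollary 1, not simulated.

**Table 1** Asymptotic variances for constant $m$, constant $p$ and $\sigma^2=1$

| $p$ | Nearest donor, $d=2$ | Nearest donor, $d=3$ | One distant donor, $d\ge2$ | $v_{KR}$ |
|---|---|---|---|---|
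| 0.5 | 2.64 | 2.59 | 2.50 | 2.00 |
| 0.2 | 6.70 | 6.37 | 5.80 | 5.00 |
| 0.1 | 13.17 | 12.35 | 10.90 | 10.00 |

The gain increases as responses become scarce. Since $Q(\bar w)\ge c_{11}/K^2$, one distant donor even beats the average of the $K$ nearest whenever $d\ge2$ and $b\,c_{11}\ge K^2a$. For any given $K$, this holds if $p$ is uniformly small enough.

## 5 Discussion

The dependence on dimension can be read from (2.1). On the line, a zone volume is an average of two independent spacings, whatever its rank. In higher dimensions it is an average over a sphere of directions. At rank $j$, spacings in directions more than about $1/j$ apart are only weakly correlated, so the volume concentrates.

The comparisons concern first-order variance. The bias bound grows with the rank, and for $d\ge4$ a separate bias correction is in general needed. The results matter when the number of donors is limited, for instance when each imputed value must be one that was actually observed. Drawing a donor at random from a pool of neighbors (Portier et al. 2024) is another way to spread the load, and no superiority over that method is claimed. Rules that coordinate the nonrespondents, such as that of Hasler and Tillé (2016), fall outside Theorem 4.

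For $d\ge2$, $c_{jj}$ is largest at $j=1$ and tends to zero. Whether it decreases at every step remains open.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Theorem 1

Put $r=(J/n)^{1/d}$, so that $nr^d=J$ and $nr^{d+1}=Jr\to0$. Let $R(z)$ be the distance from $z\in S$ to its $J$th nearest respondent, after at most three specified units have been removed. Set $R(z)=\mathrm{diam}\,S$ if there is no such respondent. By convexity, $B(z,t)\cap S$ has volume at least $ct^d$ for $t\le\mathrm{diam}\,S$. Chernoff's bound gives
$$P\{R(z)\ge t\}\le e^{-cnt^d}\qquad(t\ge Cr). \tag{A.1}$$
In particular, this probability is at most $C\exp\{-c(t/r)^d\}$ for all $t$.

Let $N_{ij}$ count the nonrespondents whose $j$th nearest respondent is unit $i$, and let $M_i=\sum_jw_jN_{ij}$. With probability tending to one there are at least $J$ respondents, and then
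$$\mu_w-\mu=\frac1n\sum_i\{m(X_i)-\mu\}+\frac1n\sum_i\delta_i(1+M_i)\{Y_i-m(X_i)\}+\Delta_n, \tag{A.2}$$
where
$$\Delta_n=\frac1n\sum_i(1-\delta_i)\sum_jw_j\{m(X_{i(j)})-m(X_i)\}.$$
Take $\beta_n=E\Delta_n$.

*Step 1: the bias.* The bound on $\beta_n$ follows the argument of Viel et al. (2025). Condition on a nonrespondent's covariate $z$ and on the distance $t$ to its $j$th nearest respondent. That respondent has density proportional to $fp$ on $\partial B(z,t)\cap S$. If $t<\mathrm{dist}(z,\partial S)$, Taylor's formula, symmetry and the Lipschitz property of $fp$ show that the mean difference in $m$ is $O(t^2)$. Otherwise it is $O(t)$. The points of $S$ within distance $t$ of $\partial S$ have volume $O(t)$, so (A.1) gives
$$|\beta_n|\le C\int_SE\big[R(z)^2+R(z)1\{R(z)\ge\mathrm{dist}(z,\partial S)\}\big]dz\le Cr^2.$$
Since $r^2=o(n^{-2/(d+1)})$, this is $o(n^{-1/2})$ for $d\le3$.

Deleting unit 1 changes the sum $n\Delta_n$ by at most
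$$CR_1+C\sum_{l>1}R_l\,1\{|X_l-X_1|\le R_l\},$$
where $R_l=R(X_l)$ is computed without units $1$ and $l$. Square this expression. In the term indexed by $(l,l')$, condition on $X_1,X_l,X_{l'}$ and apply Cauchy–Schwarz and (A.1), with these three units removed. The second moment is then at most $Cr^2(nr^d)^2=C(Jr)^2$. The inequality of Efron and Stein (1981) gives $n\mathrm{Var}(\Delta_n)\le C(Jr)^2\to0$.

*Step 2: $EM_1^8\le C$.* Condition on $X_1=x$ and $\delta_1=1$. Let $Z_j\subset S$ be the set of locations whose $j$th nearest respondent is unit 1, and write $|Z_j|$ for its volume. Given the respondents, $N_{1j}$ is binomial with mean at most $Cn|Z_j|$. By Minkowski's inequality it suffices to bound the $L^8$ norm of $n|Z_j|$, uniformly in $x$ and $j\le J$.

Every $z\in Z_j$ has $R(z)\ge|z-x|$, with unit 1 removed. Hence
$$\big\|\,n|Z_j\setminus B(x,t_0)|\,\big\|_8\le n\int_{S\setminus B(x,t_0)}P\{R(z)\ge|z-x|\}^{1/8}dz.$$
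For $t_0=0$ this is $O(J)$, which settles $d=1$. For fixed $t_0>0$ it is $o(1)$.

Let $d\ge2$. By convexity, $t_0$ can be chosen so that $S$ contains a cap of $\partial B(z,t)$ of fixed angular radius whenever $z\in S$ and $t\le t_0$. For a direction $u$, let $P_u(t)$ be the integral of $fp$ over $B(x+tu,t)$. The map $(t,\omega)\mapsto x+t(u+\omega)$, $|\omega|=1$, has Jacobian $t^{d-1}(1+u\cdot\omega)$. The integral of $1+u\cdot\omega$ over any such cap is bounded below. Thus $P_u'(t)\ge ct^{d-1}$ for almost every $t\le t_0$ with $x+tu\in S$.

On the scale $P_u$, the times at which other respondents enter these balls are distributed as those of $n-1$ independent uniform variables that fall below $P_u(\infty)$. The point $x+tu$ can lie in $Z_j$ only between the $(j-1)$th and $j$th entries. Therefore
$$\int_0^{t_0}1\{x+tu\in Z_j\}\,t^{d-1}dt$$
is stochastically bounded by $C$ times a $\mathrm{Beta}(1,n-1)$ variable, whose $L^8$ norm is $O(1/n)$. Integrating over $u$ with Minkowski's inequality completes the step.

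*Step 3: the conditional variance.* Let $\xi_i=\delta_i\sigma^2(X_i)(1+M_i)^2$. Choose $\rho$ with $\rho/r\to\infty$ and $n\rho^{d+1}\to0$. Condition on $\delta_1,\delta_2$ and on $X_1=x_1$, $X_2=x_2$, where $x_1\ne x_2$ are interior points of $S$.

By (A.1), the expected number of nonrespondents outside $B(x_i,\rho/2)$ that have unit $i$ among their $J$ nearest respondents is at most $Ce^{-cn\rho^d}\to0$. For a nonrespondent inside that ball, the rank of unit $i$ is determined by the sample in $B(x_i,\rho)$. For large $n$ the two balls $B(x_i,\rho)$ are disjoint and lie in $S$. Within them, the other respondents and nonrespondents can be coupled with independent homogeneous Poisson processes of intensities $nf(x_i)p(x_i)$ and $nf(x_i)\{1-p(x_i)\}$. The coupling fails with probability $O(n\rho^{2d}+n\rho^{d+1})\to0$. The same truncation bound holds for the Poisson processes on $\mathbb R^d$.

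By dominated convergence in $(x_1,x_2)$, the law of $(\xi_1,\xi_2)$ is within $o(1)$ in total variation of that of two independent copies of
$$\xi^*=\delta\sigma^2(X)\Big(1+\sum_jw_jN_j^*\Big)^2.$$
Here $(V_j)$ is independent of $(X,\delta)$. Given all of these, the $N_j^*$ are independent Poisson variables with means $\lambda V_j$, where $\lambda=\{1-p(X)\}/p(X)$. Consequently
$$E\xi^*=E\Big[p(X)\sigma^2(X)\Big\{(1+\lambda)^2+\lambda\sum_jw_j^2+\lambda^2Q(w)\Big\}\Big]=v(w)-\mathrm{Var}\{m(X)\}.$$
Step 2 and (2.1) bound the fourth moments of $\xi_1$ and $\xi^*$. Hence $E\xi_1=E\xi^*+o(1)$ and $E\xi_1\xi_2=(E\xi^*)^2+o(1)$. It follows that $n^{-1}\sum_i\xi_i-E\xi^*\to0$ in mean square.

*Step 4: normality.* The variance $v(w)$ is bounded and bounded away from zero, so it suffices to consider subsequences along which it converges. Given the covariates and indicators, the second sum in (A.2) has independent centered terms. Step 3 gives its limiting variance, and Lyapunov's condition holds in probability because $n^{-2}\sum_iE(1+M_i)^4\to0$. After scaling by $\sqrt n$, its conditional characteristic function converges in probability to a nonrandom normal one. The first sum depends only on the covariates and obeys the ordinary central limit theorem. The two limits are therefore independent, and Step 1 completes the proof. ∎

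### A.2 Proof of Lemma 1

Put $\alpha=\theta/2$. Let $h(y)=\cos^dy/I_d$ for $|y|<\pi/2$ and $h(y)=0$ otherwise, and let $H$ be the distribution function of $h$.

The ball $B_u(s)$ meets the ray in direction $\omega$ in a segment whose length to the power $d$ is proportional to $s(u\cdot\omega)_+^d$. When $\omega$ is uniform, its projection on the plane of $u_1,u_2$ has a uniform angle, independent of its length. Hence
$$L(s_1,s_2)=\int_{-\pi}^{\pi}\max\{s_1h(y+\alpha),\,s_2h(y-\alpha)\}\,dy.$$
Define $\phi$, with $|\phi|<\pi/2-\alpha$, by $s_2/s_1=h(\alpha-\phi)/h(\alpha+\phi)$. This ratio increases strictly from $0$ to $\infty$ with $\phi$. The maximum in the integral switches from its first entry to its second at $y=-\phi$. Thus the partial derivatives of $L$ are
$$L_1=H(\alpha-\phi),\qquad L_2=H(\alpha+\phi), \tag{A.3}$$
and $L=s_1L_1+s_2L_2$, with $1\le L_1+L_2\le2$.

On the curve $L=1$ we have $F'+G'=2$ and $L_1G'=L_2F'$. So $F'=1-\eta$ and $G'=1+\eta$, where
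$$\eta=\frac{L_2-L_1}{L_1+L_2}.$$
Since $\phi$ increases with $t$, (A.3) gives the stated properties of $\eta$.

Write $\bar F=1-F$ and $\bar G=1-G$. The product $W_j(u_1)W_k(u_2)$ is the area of the set of $(s_1,s_2)$ for which the two balls contain $j-1$ and $k-1$ points respectively. Substitute $(s_1,s_2)=\varrho(\bar G(t),F(t))$, which has Jacobian $\varrho(\bar GF'+FG')$. The part of the union lying only in the first ball, the part lying only in the second, and the common part have volumes $\varrho\bar F$, $\varrho G$ and $\varrho(F-G)$. The joint generating function of the two counts is therefore $e^{-\varrho\Psi}$, where
$$\Psi=1-\bar Fx-Gy-(F-G)xy=(1-\bar Fx)(1-Gy)-F\bar Gxy.$$
Integrating over $\varrho$ gives $\Psi^{-2}$, and
$$\Psi^{-2}=\sum_{i\ge0}\frac{(i+1)(F\bar Gxy)^i}{\{(1-\bar Fx)(1-Gy)\}^{i+2}}.$$
Let $\mathsf b(i;l,q)=\binom liq^i(1-q)^{l-i}$. Taking the coefficient of $x^{j-1}y^{k-1}$ yields
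$$1+c_{jk}(\theta)=\int_0^1(\bar GF'+FG')\sum_i\frac{jk}{i+1}\,\mathsf b(i;j-1,F)\,\mathsf b(i;k-1,\bar G)\,dt. \tag{A.4}$$

Now consider the pooled sample. An $F$-observation at $t$ has rank $k$ exactly when, for some $i$, there are $i$ other $F$-observations below $t$ and $i+1$ $G$-observations above $t$. Thus
$$e_k=j\int_0^1F'\sum_i\mathsf b(i;j-1,F)\,\mathsf b(i+1;k,\bar G)\,dt.$$
In the same way, the probability that rank $k+1$ belongs to a $G$-observation is
$$1-e_{k+1}=k\int_0^1G'\sum_i\mathsf b(i+1;j,F)\,\mathsf b(i;k-1,\bar G)\,dt.$$
Since $\mathsf b(i+1;l,q)=lq\,\mathsf b(i;l-1,q)/(i+1)$, these two expressions add up to (A.4). This proves (3.2). ∎

### A.3 Proof of Theorem 2

(i) The difference $e_i-e_{i+1}$ is the probability that ranks $i,i+1$ carry labels $(F,G)$, minus the probability that they carry $(G,F)$. Let $T_1<\cdots<T_{j+k-2}$ be a pooled sample of $j-1$ observations from $F$ and $k-1$ from $G$, and set $T_0=0$, $T_{j+k-1}=1$. Because
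$$F'(t_1)G'(t_2)-G'(t_1)F'(t_2)=2\{\eta(t_2)-\eta(t_1)\},$$
we obtain, for $1\le i<j+k$,
$$e_i-e_{i+1}=2jk\,E\iint_{T_{i-1}<t_1<t_2<T_i}\{\eta(t_2)-\eta(t_1)\}\,dt_1dt_2>0. \tag{A.5}$$
In particular, $c_{jk}(\theta)>0$.

In the full sample, count the pairs in which an $F$-observation precedes a $G$-observation, and subtract the pairs in the opposite order. By Lemma 1 with $j=k=1$, each of the $jk$ pairs contributes $c_{11}(\theta)$ in expectation. Counting instead by ranks gives
$$jk\,c_{11}(\theta)=\sum_{i<l}(e_i-e_l)=\sum_{i=1}^{j+k-1}i(j+k-i)(e_i-e_{i+1}).$$
The term $i=k$ is $jk\,c_{jk}(\theta)$. If $j+k>2$ there are other terms, and all are positive by (A.5). So $c_{jk}(\theta)<c_{11}(\theta)$, and (3.1) gives the inequalities. Any $w\ne(1,0,\ldots)$ then has $Q(w)<c_{11}$ and $\sum_jw_j^2\le1$, which proves the assertion about $v(w)$.

(ii) Let $A=K^{-1}\sum_{k\le K}V_k=K^{-1}\int\Gamma_K(u)\,du$, and put $g_j=\mathrm{Cov}(V_j,A)$. We first show that $g_j$ is strictly decreasing.

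Fix directions $u_1,u_2$ at an angle in $(0,\pi)$. A point $t\omega$, with $|\omega|=1$, enters the balls $B_u(\cdot)$ at a time proportional to $(t/u\cdot\omega)^d$ if $u\cdot\omega>0$, and never otherwise. By polar coordinates, the directions of the points that enter for $u_1$ are independent of their entry times.

Condition on these directions, on the points that never enter, and on all $\Gamma_i(u_1)$ with $i\ne j$. Then $\Gamma_j(u_1)$ is uniform between its two neighbors. The difference $W_j(u_1)-W_{j+1}(u_1)$ is strictly increasing in $\Gamma_j(u_1)$ and has conditional mean zero. Increasing $\Gamma_j(u_1)$ moves one point radially outward, so $\Gamma_K(u_2)$ is nondecreasing in it. Two increasing functions of one variable are nonnegatively correlated, and therefore
$$\mathrm{Cov}\{W_j(u_1)-W_{j+1}(u_1),\,\Gamma_K(u_2)\}\ge0.$$

The inequality is strict if, with positive probability, the same point is $j$th for $u_1$ and $K$th for $u_2$. This is so. For a point in both half-spaces, neither of the two balls through it contains the other, and their differences may hold $j-1$ and $K-1$ points while their intersection is empty. Integrating over $u_1,u_2$ gives $g_j>g_{j+1}$.

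For $w$ supported on $1,\ldots,K$, put $z=w-\bar w$. Then
$$v(w)-v(\bar w)=2b\sum_jz_jg_j+a\sum_jz_j^2+b\,\mathrm{Var}\Big(\sum_jz_jV_j\Big).$$
If $w$ is nonincreasing, the first sum is nonnegative by Chebyshev's sum inequality, and the second is positive unless $z=0$. If $z_K=-z_1=\varepsilon$ and the other entries vanish, the right side is $-2b\varepsilon(g_1-g_K)+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. ∎

### A.4 Proof of Theorem 3

Constants here depend only on $d$. Put $q=j-1$. Let $T=T_q$ and $D=T_{q+1}-T_q$ refer to a pooled sample of $q$ observations from each of $F$ and $G$. By (3.2) and (A.5),
$$c_{jj}(\theta)=2j^2E\iint_{T<t_1<t_2<T+D}\{\eta(t_2)-\eta(t_1)\}\,dt_1dt_2. \tag{A.6}$$

*Step 1: the slope of $\eta$.* On the curve $L=1$,
$$s_1s_2\,\{\log(s_2/s_1)\}'=s_1F'+s_2G'=\frac{2}{L_1+L_2}.$$
Differentiating the definitions of $\phi$ and $\eta$ gives
$$\frac{d\phi}{dt}=\frac{2(\cos^2\alpha-\sin^2\phi)}{d\,(L_1+L_2)\,s_1s_2\sin\theta},\qquad
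\frac{d\eta}{d\phi}=\frac{2\{h(\alpha+\phi)L_1+h(\alpha-\phi)L_2\}}{(L_1+L_2)^2}. \tag{A.7}$$
For $t\in[1/4,3/4]$ we have $s_1+s_2\ge1$ and $|s_1-s_2|\le1/2$, so $s_1,s_2\ge1/4$. Also $\cos^2\alpha/\sin\theta\le1/\theta$. Hence
$$0\le\frac{d\phi}{dt},\ \eta'(t)\le\frac C\theta\qquad(1/4\le t\le3/4). \tag{A.8}$$
At $t=1/2$ we have $\phi=0$ and $s_1=s_2=1/\{2H(\alpha)\}$. Therefore
$$\eta'(1/2)=\frac{2h(\alpha)}{d\tan\alpha},\qquad c\theta\le\bar F(1/2)=G(1/2)\le\min(C\theta,1/2). \tag{A.9}$$

*Step 2: a uniform bound.* Consider the part of $(T,T+D)$ above $1/2$. If it is nonempty, exactly $q$ observations lie above $\tau=\max(T,1/2)$. By (A.9) and Hoeffding's inequality, the probability that more than $3q/4$ $F$-observations exceed $1/2$ is at most $e^{-q/8}$. Outside this event, at least $q/4$ $G$-observations lie above $\tau$.

Given the sample up to $\tau$, these observations are independent, with hazard rate $G'/\bar G\ge1$. The part in question therefore has length greater than $x$ with probability at most $e^{-qx/4}+e^{-q/8}$. The reflection $t\mapsto1-t$ exchanges $F$ and $G$, and handles the part below $1/2$. Since $D\le1$,
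$$P(D>x)\le4e^{-qx/8}\qquad(x>0). \tag{A.10}$$

The number of observations below $t$ has mean $2qt$. By Hoeffding's inequality, $(T,T+D)\subset[1/4,3/4]$ except with probability $Ce^{-cq}$. Combining (A.6), (A.8) and (A.10), and recalling that $c_{jj}(\theta)$ is a correlation, gives
$$0<c_{jj}(\theta)\le\min\{1,\,C/(j\theta)\}. \tag{A.11}$$

*Step 3: the limit.* Suppose that $\theta\in(0,\pi)$ is fixed, or that $\theta\to0$ with $j\theta\to\infty$. At $t=1/2\pm\varepsilon\theta$, the number of observations below $t$ has variance at most $q\{\bar F(t)+G(t)\}\le Cq\theta$. Its mean differs from $q$ by $2q\varepsilon\theta$. Chebyshev's inequality gives $T-1/2=o_P(\theta)$, and (A.10) gives $D=o_P(\theta)$. By (A.8), $\phi\to0$ in probability, uniformly on $(T,T+D)$. Then (A.7) shows that $\eta'(t)/\eta'(1/2)\to1$ in the same sense.

Let $i$ be the number of $F$-observations above $T$, so that $q-i$ $G$-observations lie above $T$. With probability tending to one, $i$ lies between the numbers of $F$-observations above $1/2+\varepsilon\theta$ and above $1/2-\varepsilon\theta$. Now $F$ and $G$ are 2-Lipschitz, $q\bar F(1/2)\ge cq\theta\to\infty$ and $\bar G(1/2)\ge1/2$. Letting $\varepsilon\to0$ after $j\to\infty$, and arguing likewise for $G$, we get
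$$\frac{i}{q\bar F(T)}\to1,\qquad\frac{q-i}{q\bar G(T)}\to1$$
in probability.

Let $\Delta F$ and $\Delta G$ be the increments over $(T,T+x/(2q))$. Their sum is $x/q$, so
$$P(2qD>x\mid T,i)=\Big(1-\frac{\Delta F}{\bar F(T)}\Big)^i\Big(1-\frac{\Delta G}{\bar G(T)}\Big)^{q-i}\to e^{-x}$$
in probability. Thus $2qD$ is asymptotically standard exponential.

The double integral in (A.6) equals $\eta'(1/2)D^3\{1+o_P(1)\}/6$. In both regimes $\eta'(1/2)$ is of exact order $1/\theta$, so (A.8) and (A.10) provide uniform integrability. The exceptional event of Step 2 is negligible. Hence $ED^3\sim6/(2j)^3$ and
$$c_{jj}(\theta)\sim\frac{\eta'(1/2)}{4j}=\frac{h(\theta/2)}{2dj\tan(\theta/2)}. \tag{A.12}$$

*Step 4: integration.* For $d\ge3$, (A.11) permits dominated convergence in (3.1), and
$$jc_{jj}\to\frac{2^{d-2}}{d\,I_dI_{d-2}}\int_0^{\pi/2}\cos^{2d-1}\alpha\,\sin^{d-3}\alpha\,d\alpha=\gamma_d.$$
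For $d=2$, we have $I_0=\pi$ and $h(0)=2/\pi$. Since (A.12) holds along every sequence with $\theta\to0$ and $j\theta\to\infty$, it gives $c_{jj}(\theta)\sim1/(\pi j\theta)$ uniformly for
$$(\log j)^{1/2}/j\le\theta\le(\log j)^{-1/2}.$$
This range contributes $\{1+o(1)\}(\log j)/(\pi^2j)$ to (3.1). By (A.11), the remaining angles contribute $O\{(\log\log j)/j\}$. ∎

### A.5 Proof of Theorem 4

Let $n_0$ be the number of nonrespondents. The events $n_0=0$ and $n_0=n$ have exponentially small probability and may be ignored. Let $E'$ denote expectation given the indicators and the respondents' covariates. Under this conditioning, the weight vectors of the nonrespondents are independent copies of $\ell(Z)$.

Write $\bar\ell_i=E'\ell_i(Z)$, $p_i=p(X_i)$ and $\sigma_i^2=\sigma^2(X_i)$, and let $M_i$ be the total weight that the nonrespondents give to respondent $i$. Then
$$n\mathrm{Var}(\hat\mu\mid\mathcal D)=\frac1n\sum_i\delta_i\sigma_i^2(1+M_i)^2,$$
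and
$$E'(1+M_i)^2\ge\{1+(n_0-1)\bar\ell_i\}^2+n_0E'\ell_i(Z)^2.$$
Apply $y^2\ge2y/p_i-1/p_i^2$ to the first term on the right. This gives
$$nE'\mathrm{Var}(\hat\mu\mid\mathcal D)\ge\frac1n\sum_i\delta_i\sigma_i^2\Big(\frac2{p_i}-\frac1{p_i^2}\Big)+\frac{2(n_0-1)}nE'\sum_i\ell_i(Z)\frac{\sigma_i^2}{p_i}+\frac{n_0}nE'\sum_i\ell_i(Z)^2\sigma_i^2.$$

The first term has mean $E[\sigma^2(X)\{2-1/p(X)\}]$. By locality and uniform continuity, the mean of the second tends to $2E[\sigma^2(X)\{1-p(X)\}/p(X)]$. For the same reasons, and because $\sum_i\ell_i^2\ge1/K$, the mean of the third has lower limit at least $a/K$. These three quantities add up to $E\{\sigma^2(X)/p(X)\}+a/K$. Finally, $v_{KR}=\mathrm{Var}\{m(X)\}+E\{\sigma^2(X)/p(X)\}$, which proves (4.2). ∎
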